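\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}

\title{Efficient estimation of path-specific effects\\ with arbitrarily many mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment effect can be divided among $J$ ordered mediators in $(J+1)!$ identified ways. Chan, Imai, Yam and Zhang estimate one such decomposition by passing balancing weights once from one treatment arm to the other. Other decompositions pass the weights back and forth, and we determine the statistical price of doing so $k$ times. Suppose that the outcome is bounded and that the probability of treatment, given the covariates and all mediators, lies in $[\eps,1-\eps]$. The largest possible efficiency bound is of order $1$ if $\eps>1/4$, of order $k^{2/3}$ if $\eps=1/4$, and of order $\lambda^k$, with an explicit $\lambda>1$, if $\eps<1/4$. We also find the minimax error attainable from a pilot estimate with Hellinger error $\delta$, jointly in $k$, $\delta$ and the sample size $N$, up to constants that depend only on $\eps$. As $k$ grows, the usual remainder $\delta^2$ becomes $\delta^{4\eps}$. For $\eps>1/4$, a one-step estimator with a stopped influence function is efficient uniformly in the number of mediators when $\delta=o(N^{-1/(8\eps)})$, and this exponent cannot be improved.
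\end{abstract}

\section{Introduction}

Studies of causal mechanisms often record several mediators, or one mediator at many times, and ask how much of a treatment effect passes through each. With $J$ causally ordered mediators, sequential ignorability identifies $2^{J+1}$ counterfactual means, one for each way of assigning a treatment arm to every mediator and to the outcome \citep{avin,daniel,zhou}. Changing these assignments one at a time gives $(J+1)!$ decompositions of the average treatment effect. Identification offers no reason to prefer one of them.

In this article we ask whether the decompositions are equally estimable. The question comes from \citet{chan}. Their Lemma 1 weights the treated units to resemble the weighted controls, and their Section 3.1 applies this single transfer of weights to a vector of mediators. They note that their decomposition is one among several, and give two reasons for choosing it. There is also a statistical reason. If the treatment probability given all mediators lies in $[\eps,1-\eps]$, their population weights are at most $\eps^{-2}$, however many mediators there are. A counterfactual mean whose assignment switches arms $k$ times needs $k$ transfers, and each can multiply the weight by $(1-\eps)/\eps$. It is not evident that this exponential growth matters, because all the factors are odds of one bounded martingale.

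The semiparametric theory of \citet{tchetgen} has been extended to path-specific effects by \citet{miles}, to any fixed number of ordered mediators by \citet{zhou}, and to repeated treatments by \citet{ou}. \citet{kawato} constructs sequential balancing weights for all $2^{J+1}$ means and proves efficiency under the overlap condition used here. In this literature the number of mediators is fixed, and nuisance errors of order $o(N^{-1/4})$ suffice. We know of no published account of how the efficiency bound or this rate requirement depends on the assignment. In off-policy evaluation, exponential growth of the efficiency bound with the horizon is familiar \citep{kallus}, but there a new action is drawn at every stage. Here treatment is drawn once, and overlap limits the total information that the mediators carry about it, as \citet{damour} observed for covariates.

We give three results, with constants free of $J$. Theorem~\ref{th:bound} finds the order of the largest efficiency bound for every assignment, with a transition at $\eps=1/4$. Theorem~\ref{th:minimax}, the main result, finds the minimax error attainable from a pilot estimate of Hellinger accuracy $\delta$. The part of this error that no bias correction can remove has order
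\[
\delta^2\left\{\frac{1-\eps+\eps\,\delta^{2/k}}{\eps+(1-\eps)\,\delta^{2/k}}\right\}^{k},
\]
which is quadratic in $\delta$ for fixed $k$ and tends to $\delta^{4\eps}$ as $k\to\infty$. Thus the $N^{-1/4}$ rule fails to hold uniformly at every level of overlap, even where the efficiency bound stays finite. Theorem~\ref{th:eff} gives efficient inference under the condition that replaces it.

Our strategy is to treat the weights and the influence function as martingales indexed by the mediators. The weights are controlled by the special function method of \citet{burk84}. That some moment above the first stays bounded is to be expected from the theory of exponential martingales and BMO \citep{kazamaki}, but we need the sharp exponents and their dependence on $k$. The extremal laws resemble the staircase laminates of \citet{faraco}. The minimax formulation is the structure-agnostic one of \citet{bala} and \citet{jin}, and one lower bound uses random signs as in \citet{robins}. The bias analysis uses Hellinger processes \citep{jacod}.

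Section~\ref{sec:main} develops the theory and the estimator. Section~\ref{sec:ext} treats the components of a decomposition and unequal treatment allocation. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:end} concludes. Two longer proofs are in the appendix.

\section{Theory and Methodology}\label{sec:main}

We first bound the weights and the efficiency bound. We then construct the estimator, show that it is minimax, and derive its limiting distribution.

\subsection{The framework}

We observe $N$ independent copies of $O=(X,T,M_1,\dots,M_J,Y)\sim P$, where $T\in\{0,1\}$, $Y\in[0,1]$, and the covariates $X$ and mediators $M_j$ take values in standard Borel spaces. Put $n=J+1$. Let $\F_j=\sigma(X,M_1,\dots,M_j)$ and $\pi_j(a)=P(T=a\mid\F_j)$ for $0\le j\le J$, and let $\F_n=\F_J\vee\sigma(Y)$. Fix $\eps\in(0,1/2)$.

\begin{assumption}[Overlap]\label{as:overlap}
$\eps\le\pi_J(1)\le1-\eps$ almost surely.
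\end{assumption}

The same bounds then hold for every $\pi_j$. By Bayes' rule, Assumption 4 of \citet{chan}, applied to the mediator vector, implies this condition for some $\eps$. We write $\cP_\eps$ for the class of laws that satisfy it, and suprema over $\cP_\eps$ also range over sample spaces. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\eps$.

A \emph{regime} is a vector $t=(t_1,\dots,t_n)\in\{0,1\}^n$. Let $Q$ be the law on $\F_n$ that draws $X$ from $P$, each $M_j$ from $P(\cdot\mid\F_{j-1},T=t_j)$, and $Y$ from $P(\cdot\mid\F_J,T=t_n)$. The parameter is
\[
\theta_t(P)=\E_Q(Y).
\]
Under consistency and sequential ignorability, it is the mean of the nested potential outcome in which $M_j$ responds to treatment $t_j$ and $Y$ to treatment $t_n$ \citep[Theorem 1]{zhou}. Only the observed law enters below.

Let $k_j=\#\{i\le j:t_i\ne t_{i+1}\}$, and call $k=k_J$ the number of \emph{switches}. The switches occur at positions $i_1<\dots<i_k$. With $i_0=0$ and $i_{k+1}=n$, they divide the indices into \emph{blocks} $\{i_b+1,\dots,i_{b+1}\}$, $b=0,\dots,k$.

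The density $Z_j$ of $Q$ with respect to $P$ on $\F_j$, $j\le J$, and the weights $U_j$, $j\le n$, are given by $Z_0=U_0=1$ and
\[
U_j=Z_{j-1}/\pi_{j-1}(t_j),\qquad Z_j=U_j\,\pi_j(t_j).
\]
Thus $Z_j$ is a $P$-martingale, and $U_j$ takes a single value $U^{(b)}$ on block $b$. With $A_0=1$ and $A_j=\mathbf 1\{T=t_j\}$, we have
\begin{equation}\label{eq:balance}
\E(A_jU_jv)=\E_Q(v)\quad\text{for every bounded $\F_j$-measurable }v.
\end{equation}
In particular $\E(A_{j+1}U_{j+1}v)=\E(A_jU_jv)$. For $t=(0,1)$ this is Lemma 1 of \citet{chan}, with $U_1=Nq_0$ and $U_2=Nr_0$ in their notation. Setting
\[
\Gamma=\frac{1-\eps}{\eps},\qquad p=\frac{\Gamma+1}{\Gamma-1}=\frac1{1-2\eps},
\]
we have $Z_{j-1}\le U_j\le Z_{j-1}/\eps$ and $Z_j\le\Gamma Z_{j-1}$.

Let $\mu_j=\E_Q(Y\mid\F_j)$, $\mu_{-1}=\theta_t$ and $d_j=\mu_j-\mu_{j-1}$. The sums
\[
\varphi_j=\sum_{i=0}^jA_iU_id_i
\]
form a mean zero $P$-martingale for the filtration $\sigma(T)\vee\F_j$. The last one, $\varphi=\varphi_n$, is the efficient influence function of $\theta_t$ \citep[Theorem 2]{zhou}, so the efficiency bound is $V_t(P)=\E(\varphi^2)$.

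Since $\E_Q(\sum_{i>l}d_i^2\mid\F_l)\le1$ for every $l$, summation by parts gives
\begin{equation}\label{eq:abel}
\E_Q\Big(\sum_{i>j}L_{i-1}d_i^2\,\Big|\,\F_j\Big)\le\E_Q(L_J\mid\F_j)
\end{equation}
for every nonnegative, nondecreasing, adapted sequence $L$. Stopping times refer to $(\F_j)$ unless stated otherwise. For a stopping time $\kappa\le n$, equations \eqref{eq:balance} and \eqref{eq:abel}, followed by the Cauchy--Schwarz and Doob inequalities, give
\begin{equation}\label{eq:var}
\E(\varphi_\kappa^2)=\E_Q\sum_{j\le\kappa}U_jd_j^2
\le1+\eps^{-1}\E\Big(Z_{\kappa\wedge J}\max_{j\le\kappa\wedge J}Z_j\Big)\le C\,\E(Z_{\kappa\wedge J}^2).
\end{equation}

\subsection{The size of the balancing weights}\label{sec:weights}

All our rates come from one function. Define
\[
s(y)=\frac{\Gamma-y}{\Gamma y-1},\qquad \lambda_r=\max_{1\le y\le\Gamma}y^rs(y).
\]
We have $s(1/y)=1/s(y)$ for $1/\Gamma<y<\Gamma$, and
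\begin{equation}\label{eq:elast}
\varrho(y)\triangleq-\frac{d\log s(y)}{d\log y}=\frac{y}{\Gamma-y}+\frac{\Gamma y}{\Gamma y-1}
=\frac{p}{1-\Gamma(y+y^{-1}-2)/(\Gamma-1)^2}.
\end{equation}
This increases from $p$ to $\infty$ on $[1,\Gamma)$. For $r\ge p$, the maximum $\lambda_r$ is therefore attained at the solution $y_r\ge1$ of $\varrho(y)=r$. Moreover $\lambda_p=1$, we have $1<\lambda_r\le\Gamma^r$ for $r>p$, and both $\lambda_r$ and $\lambda_r^{1/r}$ are nondecreasing in $r$.

Put $w(x)=(x-\eps)(1-\eps-x)$ and $w_j=w(\pi_j(0))=w(\pi_j(1))$. Overlap implies that $\mathrm{Var}(\pi_J(1)\mid\F_j)\le w_j$. The first lemma says that a weight can grow only by using up this remaining variance.

\begin{lemma}\label{lem:super}
For $P\in\cP_\eps$, $r\ge p$ and every stopping time $\sigma\le J$,
\[
\E\big(\lambda_r^{-k_\sigma}Z_\sigma^r\,w_\sigma\big)\le\lambda_r\,\eps^{-r}.
\]
\end{lemma}

\begin{proof}
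Write $\lambda=\lambda_r$, $\Psi(y)=y^rs(y)$ and $a=y_r/(1+y_r)\ge1/2$. For $x\in[\eps,1-\eps]$ let $y=x/(1-x)$ and $g(x)=y^r(1-\eps-x)$, so that $g(x)=\Psi(y)(x-\eps)$ when $x>\eps$. Define
\[
f(x)=x-\eps\quad(x\le a),\qquad f(x)=g(x)/\lambda\quad(x\ge a).
\]
Because $\Psi(y_r)=\lambda$ and $\Psi'(y_r)=0$, the function $f$ is continuously differentiable.

Next, $g(x)=(1-x)G(y)$ with $G(y)=\eps y^r(\Gamma-y)$, so $g''(x)=G''(y)/(1-x)^3$. This is nonpositive for $y\ge\bar y\triangleq\Gamma(r-1)/(r+1)$. Since $r\ge p$, we have $\bar y\ge1$ and $\Gamma\bar y\ge(r+1)/(r-1)$. By \eqref{eq:elast}, $\varrho(\bar y)\le(r-1)/2+(r+1)/2=r$, and hence $\bar y\le y_r$. Thus $f$ is concave, and $w/\lambda\le f\le1$.

We also have
\begin{equation}\label{eq:switch}
y^rf(1-x)\le\lambda f(x).
\end{equation}
For $x\ge a$ this is an equality. For $x\le1-a$ the left side is $f(x)/\lambda$. For $1-a\le x\le a$ it is $\Psi(y)f(x)$, where $\Psi(y)\le\lambda$ if $y\ge1$, and $\Psi(y)=1/\Psi(1/y)\le1$ if $1/y_r\le y\le1$.

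Now let $B_j=\lambda^{-k_j}U_{j+1}^rf(\pi_j(t_{j+1}))$. If $t_{j+1}=t_j$ then $U_{j+1}=U_j$, and otherwise $U_{j+1}=U_j\pi_j(t_j)/\{1-\pi_j(t_j)\}$. In both cases, using \eqref{eq:switch} in the second,
\[
B_j\le\lambda^{-k_{j-1}}U_j^rf(\pi_j(t_j)).
\]
Jensen's inequality shows that $B_j$ is a supermartingale. Finally, $B_0\le\eps^{-r}$ and $B_j\ge\lambda^{-k_j-1}Z_j^rw_j$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $P\in\cP_\eps$ and $C_0=2\Gamma^2/\eps$.
\begin{enumerate}
\item[(a)] For $r\ge p$ and $z>0$, $\ P(\max_jZ_j>C_0z)\le4\eps^{-2}\lambda_r^kz^{-r}$.
\item[(b)] For $p\le r\le2$, $\ \E(Z_J^r)\le C\sum_{b=0}^k\lambda_r^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $z\ge1$. Put $v=\Gamma z/\eps$. Let $\sigma$ be the first time at which $Z_j>v$, and $\sigma'$ the first later time at which $Z_j\ge2Z_\sigma$, both capped at $J$. The increments of $Z$ are $U_j\{\pi_j(t_j)-\pi_{j-1}(t_j)\}$, and $U_j\le2Z_\sigma/\eps$ for $\sigma<j\le\sigma'$. Hence
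\[
\E\{(Z_{\sigma'}-Z_\sigma)^2\mid\F_\sigma\}\le4\eps^{-2}Z_\sigma^2w_\sigma,
\]
so the conditional probability of doubling is at most $4\eps^{-2}w_\sigma$. As $Z_\sigma\le\Gamma v$, Lemma~\ref{lem:super} yields
\[
P(\max_jZ_j>2\Gamma v)\le4\eps^{-2}\E(w_\sigma;Z_\sigma>v)\le4\eps^{-2}\lambda_r^{k+1}(\eps v)^{-r}.
\]
The claim follows from $\lambda_r\le\Gamma^r$.

(b) For $i_b\le j\le i_{b+1}\wedge J$ we have $Z_j=U^{(b)}\pi_j(t_{i_b+1})$, with $U^{(b)}\le Z_{i_b}/\eps$. The second derivative of $x^r$ is at most $2/\eps$ on $[\eps,1-\eps]$. By Taylor's theorem, $\E(Z_j^r)$ increases over this range by at most $\eps^{-3}\E(Z_{i_b}^rw_{i_b})$, which is at most $C\lambda_r^b$ by Lemma~\ref{lem:super}.
\end{proof}

The partial sums of the influence function obey the same tail bound. Let $\varphi_j^a$ be the $\F_j$-measurable variable obtained by setting $T=a$ in $\varphi_j$. Put
\[
D_j=\max(Z_j,|\varphi_j^0|,|\varphi_j^1|),\qquad D^*=\max_{j\le J}D_j,
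\]
and note that $\max_{j\le n}|\varphi_j|\le(1+\eps^{-1})D^*$.

\begin{lemma}\label{lem:score}
There is $C_1\ge1$, depending only on $\eps$, such that for all $P\in\cP_\eps$, $r\ge p$ and $z>0$,
\begin{equation}\label{eq:Dtail}
P(D^*>C_1z)\le C_1\lambda_r^kz^{-r}.
\end{equation}
Moreover, for every stopping time $\sigma$,
\begin{equation}\label{eq:after}
\E\Big(\max_{j\ge\sigma}|\varphi_j-\varphi_\sigma|;\ \sigma\le J\Big)\le C\,Q(\sigma\le J).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

Our lower bounds use the following \emph{staircase law}. Fix $y\in(1,\Gamma)$ and write $s=s(y)$, so that $sy<1$. Choose \emph{active} indices $j_1<\dots<j_m\le J$ along which $t$ alternates. For any $m\le k$ we can take one index from each of the first $m$ blocks.

Let $X$ be uniform on $[0,1]$ and independent of the rest, and let $P(T=t_{j_1})=1/(1+y)$. A unit is \emph{alive} as long as all its active mediators equal $1$. For a unit that is alive, the next active mediator $M_j$ is Bernoulli with success probability $sy$ in arm $t_j$ and $s/y$ in the other arm. All other mediators, and $Y$, are independent fair coins.

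By Bayes' rule, a living unit enters each active step with $\pi_{j-1}(t_j)=1/(1+y)$. It survives with probability $s$, and then $\pi_j(t_j)=y/(1+y)$. Otherwise $\pi_j(t_j)=\eps$. So the law lies in $\cP_\eps$. Survival multiplies $Z$ by $y$, and death multiplies it by $\eps(1+y)\le1$. Hence $Z_J\le y^m$ and
\begin{equation}\label{eq:stair}
\E(Z_J^2)=(y^2s)^m+\eps^2(1+y)^2(1-s)\sum_{l=0}^{m-1}(y^2s)^l.
\end{equation}

\subsection{The efficiency bound for $\theta_t$}

The weights have bounded second moments when $p>2$, which means $\eps>1/4$. The next theorem describes both sides of this threshold.

\begin{theorem}\label{th:bound}
For every $J$ and every regime $t$ with $k\ge1$ switches,
\[
\sup_{P\in\cP_\eps}V_t(P)\ \asymp\
\begin{cases}
1,&\eps>1/4,\\
k^{2/3},&\eps=1/4,\\
\lambda_2^k,&\eps<1/4.
\end{cases}
\]
In the last case $\lambda_2=y_2^2s(y_2)>1$, with $y_2=\{\Gamma^2+3+\sqrt{(\Gamma^2-1)(\Gamma^2-9)}\}/(4\Gamma)$. In the first case, the supremum of $\E(Z_J^2)$ over $J$, $t$ and $P$ equals $4\eps^2/(4\eps-1)$.
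\end{theorem}

\begin{proof}
By \eqref{eq:var}, $V_t(P)\le C\E(Z_J^2)$. Under a staircase law $\varphi=A_nU_n(Y-1/2)$, so $V_t(P)\ge\E(Z_J^2)/4$. It suffices to study $\E(Z_J^2)$.

Let $\eps<1/4$. The upper bound is Lemma~\ref{lem:tail}(b), and the lower bound is \eqref{eq:stair} with $m=k$ and $y=y_2$. The formula for $y_2$ solves $\varrho(y)=2$.

Let $\eps>1/4$. Then $P\in\cP_{1/4}$. The supermartingale in Lemma~\ref{lem:super}, for overlap $1/4$ and $r=2$, is $Z_j^2(x_j-1/4)/x_j^2$, where $x_j=\min_a\pi_j(a)\in[\eps,1/2]$. The function $(x-1/4)/x^2$ increases on $[1/4,1/2]$ to the value $1$. Therefore $1\le\E(Z_J^2)\le4\eps^2/(4\eps-1)$. Letting $m\to\infty$ and then $y\downarrow1$ in \eqref{eq:stair} gives $4\eps^2p/(p-2)$, which is the same number.

Let $\eps=1/4$. Apply Lemma~\ref{lem:super} with $r=2$ and the smaller overlap constant $\eps'=1/4-h$, where $h=k^{-2/3}/8$. Marking the corresponding quantities by primes, we have $w'_J\ge h/2$, and so $\E(Z_J^2)\le C(\lambda_2')^{k+1}/h$. By \eqref{eq:elast}, the function $\varrho$ for $\eps'$ is at least $2-8h+u^2/6$ at $y=e^u$. Hence
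\[
\log\lambda_2'\le\int_0^\infty(8h-u^2/6)_+\,du\le Ch^{3/2}\le C/k,
\]
and $\E(Z_J^2)\le Ck^{2/3}$. Conversely, take $\log y=m^{-1/3}/2$. Since $\varrho(e^u)=2+O(u^2)$, we have $\log(y^2s)\ge-C/m$ and $1-s\ge cm^{-1/3}$. Thus \eqref{eq:stair} gives
\begin{equation}\label{eq:crit}
\E(Z_J^2)\ge cm^{2/3},\qquad Z_J\le\exp(m^{2/3}/2),
\end{equation}
and we take $m=k$.
\end{proof}

\subsection{Minimax estimation of $\theta_t$}

A finite efficiency bound does not show that the bound can be approached when $J$ is large. To study this, suppose that a pilot law $\hP\in\cP_\eps$ has been fitted, by any method, on separate data. We treat it as fixed, and hats denote quantities computed from it. Let $H^2(P,\hP)=\int(\sqrt{dP}-\sqrt{d\hP})^2$.

\begin{assumption}[Pilot accuracy]\label{as:pilot}
The laws $P$ and $\hP$ are mutually absolutely continuous, and $H(P,\hP)\le\delta$ for a known $\delta\in(0,1)$.
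\end{assumption}

Let $\mathcal B(\hP,\delta)$ be the set of laws $P$ that satisfy Assumptions~\ref{as:overlap} and~\ref{as:pilot}. The minimax error is
\[
R_t(N,\delta)=\sup_{\hP\in\cP_\eps}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal B(\hP,\delta)}\big[\E_P\{\tilde\theta-\theta_t(P)\}^2\big]^{1/2},
\]
where $\tilde\theta$ may depend on $\hP$ and on $O_1,\dots,O_N$. For $k\ge1$ define
\begin{equation}\label{eq:tau}
\tau=\left(\frac{\Gamma+\delta^{2/k}}{1+\Gamma\delta^{2/k}}\right)^k,\qquad r_\delta=\varrho(\tau^{1/k}).
\end{equation}
Then $s(\tau^{1/k})^k=\delta^2$, so $\tau$ is the value of $Z_J$ that a staircase with $k$ steps reaches with probability $\delta^2$. The definition of $\lambda_r$ and the equality $\lambda_p=1$ give
\begin{equation}\label{eq:taufacts}
\lambda_{r_\delta}^k\tau^{-r_\delta}=\delta^2,\qquad 1\le\tau\le\delta^{-2/p},\qquad \tau\delta^2\le\delta^{4\eps}.
\end{equation}

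The usual one-step estimator adds the sample mean of $\hat\varphi_n$ to $\theta_t(\hP)$. We instead stop reading a unit's mediators as soon as its weight or its running correction becomes too large. Let $\kappa$ be the first $j\le J$ with $\hat D_j>C_1\tau$, and put $\kappa=n$ if there is none. The proposed estimator is
\begin{equation}\label{eq:est}
\hat\theta=\theta_t(\hP)+\frac1N\sum_{i=1}^N\psi(O_i),\qquad\psi=\hat\varphi_\kappa.
\end{equation}
Stopping preserves $\E_{\hP}\psi=0$. By construction, $|\hat\varphi_j|\le C\tau$ for $j\le\kappa$ and $\hat Z_{\kappa\wedge J}\le C\tau$. By \eqref{eq:Dtail} with $r=r_\delta$,
\begin{equation}\label{eq:stopprob}
\hQ(\kappa\le J)=\E_{\hP}(\hat Z_\kappa;\kappa\le J)\le C\tau\delta^2.
\end{equation}
We shall repeatedly use that, for probability measures $\nu,\nu'$ and bounded $g\ge0$,
\begin{equation}\label{eq:transfer}
\E_\nu g\le2\E_{\nu'}g+2\|g\|_\infty H^2(\nu,\nu').
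\end{equation}

The key step is a bound on the bias with no factor depending on $J$. Its slightly wider hypotheses will be used in Theorem~\ref{th:eff}.

\begin{lemma}\label{lem:bias}
Let $\hP\in\cP_\eps$ and $P\in\cP_{\eps/2}$ be mutually absolutely continuous, with $H(P,\hP)\le2\delta$. Then
\[
|\theta_t(P)-\theta_t(\hP)-\E_P\psi|\le C\tau\delta^2.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\begin{theorem}\label{th:minimax}
For every $J$, every regime $t$ with $k\ge1$ switches, $N\ge3$ and $N^{-1/2}\le\delta<1$,
\[
R_t(N,\delta)\ \asymp\ \delta^2\left(\frac{\Gamma+\delta^{2/k}}{1+\Gamma\delta^{2/k}}\right)^k+\sqrt{\frac{W}{N}},
\qquad
W=\begin{cases}
\min(k^{2/3},\log N),&\eps=1/4,\\
\lambda_2^k,&\eps<1/4,\ \delta^2\le s(y_2)^k,\\
1,&\text{otherwise}.
\end{cases}
\]
The estimator \eqref{eq:est} attains this rate for every pilot.
\end{theorem}

\begin{proof}
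\emph{Upper bound.} Lemma~\ref{lem:bias} controls the bias. Write $\hat Z=\hat Z_{\kappa\wedge J}$. By \eqref{eq:transfer} and \eqref{eq:var},
\[
\E_P\psi^2\le C\E_{\hP}\hat Z^2+C\tau^2\delta^2.
\]
Since $\tau^2\delta^2/N\le(\tau\delta^2)^2$, it suffices to show that $\E_{\hP}\hat Z^2\le C(W+\tau^2\delta^2)$.

We have $\E_{\hP}\hat Z^2\le\E_{\hP}\hat Z_J^2$, so the proof of Theorem~\ref{th:bound} gives the bounds $C$, $Ck^{2/3}$ and $C\lambda_2^k$ in its three cases. If $\eps=1/4$, integrating Lemma~\ref{lem:tail}(a) with $r=2$ up to $C\tau$ also gives $C(1+\log\tau)\le C\log N$.

There remains the case $\eps<1/4$ and $\delta^2>s(y_2)^k$, in which $r=r_\delta<2$. If $r\le(p+2)/2$, integrating Lemma~\ref{lem:tail}(a) gives $\E_{\hP}\hat Z^2\le C\tau^{2-r}\lambda_r^k=C\tau^2\delta^2$. If $r>(p+2)/2$, then $\lambda_r\ge\lambda_{(p+2)/2}>1$, and Lemma~\ref{lem:tail}(b) gives $\E_{\hP}\hat Z^2\le C\tau^{2-r}\E_{\hP}\hat Z_J^r\le C\tau^2\delta^2$.

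\medskip
\emph{The lower bound $\tau\delta^2$.} Take the staircase with $m=k$ and $y=\tau^{1/k}$, so that $t_{j_k}\ne t_n$. Replace its last active mediator by a pair $(M',M'')$, where $M''$ is an independent uniform sign. For a living unit, the binary variable $M'$ moves the probability of arm $t_{j_k}$ from $x_0=1/(1+y)$ to $1/2$ if $M'=1$, and to $\eps$ otherwise. For other units it is a fair coin. Call this law $\hP$.

A living unit has $M'=1$ with probability $(x_0-\eps)/(1/2-\eps)$. This lies in $[s,2s]$, because $s=(x_0-\eps)/(1-x_0-\eps)$. Let $E$ be the event that the unit survives $k-1$ steps and has $M'=1$. On $E$ we have $\hat Z_J=y^{k-1}(1+y)/2$, so
\[
\delta^2\le\hP(E)\le2\delta^2,\qquad\hQ(E)\ge\tau\delta^2/2.
\]

Let $\gamma=1/2-\eps$, and let $\omega:[0,1]\to\{-1,1\}$ be constant on each of $L$ equal intervals. Define
\[
\frac{dP_\omega}{d\hP}=1+\gamma\,\omega(X)\mathbf 1_E\,M''\big[\mathbf 1\{T=t_{j_k}\}+(2Y-1)\mathbf 1\{T=t_n\}\big].
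\]
On $E$, this gives $M''$ the mean $\gamma\omega(X)$ in arm $t_{j_k}$, and gives $Y$ the conditional mean $\{1+\gamma\omega(X)M''\}/2$ in arm $t_n$. Nothing else changes. The odds of arm $t_{j_k}$ on $E$ become $1\pm\gamma\in[1/\Gamma,\Gamma]$, and $H^2(P_\omega,\hP)\le\gamma^2\hP(E)\le\delta^2$. Hence $P_\omega\in\mathcal B(\hP,\delta)$, and for every $\omega$,
\[
\theta_t(P_\omega)-\theta_t(\hP)=\gamma^2\hQ(E)/2\ge c\tau\delta^2.
\]
Draw the signs of $\omega$ independently and uniformly. When $X_1,\dots,X_N$ fall in distinct intervals, the average likelihood ratio of the sample equals $1$. The mixture of the laws $P_\omega^N$ is therefore within $N^2/L$ of $\hP^N$ in total variation. Taking $L$ large, Le Cam's testing argument gives $R_t\ge c\tau\delta^2$.

\medskip
\emph{The lower bound $\sqrt{W/N}$.} Let $\hP\in\cP_\eps$ be a law under which $Y$ is an independent fair coin and $\hat Z_J\le\sqrt N\,\zeta$, where $\zeta^2=\E_{\hP}\hat Z_J^2$. Obtain $P$ by changing the success probability of $Y$ to $1/2+\hat Z_J/(8\sqrt N\zeta)$. Then $H^2(P,\hP)\le1/(16N)$, so $P\in\mathcal B(\hP,\delta)$ and the two sample laws are within $1/4$ in total variation. The parameters differ by $\zeta/(8\sqrt N)$, whence $R_t\ge c\zeta/\sqrt N$.

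If $W=1$, use mediators independent of treatment. If $\eps=1/4$, use \eqref{eq:crit} with $m=\min\{k,\lfloor(\log N)^{3/2}\rfloor\}$. In the remaining case use the staircase with $m=k$ and $y=y_2$. It has $\zeta^2\ge\lambda_2^k$, and $y_2^k\le\sqrt N\zeta$ because $s(y_2)^k\ge\delta^2\ge1/N$.
\end{proof}

For fixed $k$ the rate is the familiar $\delta^2+N^{-1/2}$. As $k\to\infty$, \eqref{eq:tau} gives $\tau\delta^2\to\delta^{4\eps}$. In fact $\log\tau=(2/p)\log(1/\delta)-O\{k^{-2}\log^3(1/\delta)\}$, so the order $\delta^{4\eps}$ is reached once $k\ge\log^{3/2}(1/\delta)$. A polylogarithmic number of mediators is enough.

When $\eps<1/4$ and $\delta^2>s(y_2)^k$, the proof shows that $\E_P\psi^2+\E_{\hP}\psi^2\le C\tau^2\delta^2$. The Cauchy--Schwarz inequality then gives $|\E_P\psi|\le C\tau\delta^2$. By Lemma~\ref{lem:bias}, the uncorrected value $\theta_t(\hP)$ already attains the minimax rate, and the $N$ observations do not improve it.

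\subsection{Asymptotic efficiency and variance estimation}

Above the threshold, the estimator attains the efficiency bound, and the sample variance $\hat V$ of $\psi(O_1),\dots,\psi(O_N)$ estimates that bound.

\begin{theorem}\label{th:eff}
Let $\eps>1/4$. Let $J$, $t$, $\delta$, $\hP\in\cP_\eps$ and $P\in\mathcal B(\hP,\delta)$ depend arbitrarily on $N$, with $k\ge1$ and $\sqrt N\tau\delta^2\to0$. The last condition holds for all regimes if $\delta=o(N^{-1/(8\eps)})$. Then:
\begin{enumerate}
\item $\sqrt N\{\hat\theta-\theta_t(P)\}-N^{-1/2}\sum_{i=1}^N\varphi(O_i)\to0$ in mean square;
\item $\hat V-V_t(P)\to0$ in probability;
\item if $\liminf V_t(P)>0$, then $\sqrt{N/\hat V}\,\{\hat\theta-\theta_t(P)\}\stackrel{d}{\longrightarrow}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\delta\to0$. Let $\psi_P$ be the stopped sum constructed with $P$ as the pilot and the same $\delta$. For $|g|\le1/3$ with $\E_Pg=0$, the law $dP_g=(1+\delta g)dP$ lies in $\cP_{\eps/2}$ and is within Hellinger distance $\delta$ of $P$. Apply Lemma~\ref{lem:bias} to the three pairs $(\hP,P_g)$, $(\hP,P)$ and $(P,P_g)$, and subtract the last two expansions from the first. The values of $\theta_t$ cancel, leaving
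\[
\delta\,|\E_P\{g(\psi-\psi_P)\}|\le C\tau\delta^2.
\]
Put $F=\psi-\E_P\psi-\psi_P$ and $g=(\operatorname{sign}F-\E_P\operatorname{sign}F)/6$. This gives $\E_P|F|\le C\tau\delta$. By \eqref{eq:after} and \eqref{eq:stopprob}, $\E_P|\psi_P-\varphi|\le C\tau\delta^2$. Hence
\[
\E_P|\psi-\E_P\psi-\varphi|\le C\delta^{4\eps-1}\to0.
\]

Let $q=(2+p)/2$, so that $2<q<p$. Inequality \eqref{eq:Dtail} with $r=p$ gives $\E_P|\varphi|^q\le C$ and $\E_{\hP}|\psi|^q\le C$. By \eqref{eq:transfer} and \eqref{eq:taufacts}, $\E_P|\psi|^q\le C+C\tau^q\delta^2\le C$. Interpolation now shows that $\psi-\E_P\psi-\varphi\to0$ in $L^2(P)$. Together with Lemma~\ref{lem:bias}, this proves the first claim. The bounded $q$th moments give the weak law of large numbers for $\psi$ and $\psi^2$, and Lyapunov's condition for $\varphi$. These prove the other two claims.
\end{proof}

By Theorem~\ref{th:minimax}, if $\sqrt N\tau\delta^2\to\infty$ then no estimator has root mean squared error $O(N^{-1/2})$ uniformly over these laws. In particular, the exponent $1/(8\eps)$ is sharp.

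\section{Extensions}\label{sec:ext}

We now pass from counterfactual means to effects, and then relax the symmetry of Assumption~\ref{as:overlap}.

\subsection{The choice of decomposition}

A path-specific effect is a difference $\theta_t-\theta_{t'}$, where $t$ and $t'$ differ in one coordinate. One might hope that the large weights cancel in the difference. Below the threshold they do not.

\begin{corollary}
Let $t$ have $k\ge1$ switches and let $t'$ differ from $t$ in one coordinate. The supremum over $\cP_\eps$ of the efficiency bound for $\theta_t-\theta_{t'}$ is at most $C$ if $\eps>1/4$, and is of order $\lambda_2^k$ if $\eps<1/4$.
\end{corollary}

\begin{proof}
The regime $t'$ has at most $k+2$ switches, and a regime without switches has $Z_J\le\Gamma$. So Theorem~\ref{th:bound} and \eqref{eq:var} give the upper bounds.

For the lower bound use a staircase with $y=y_2$, and mark the quantities of $t'$ by primes. If the regimes differ at $n$, take $m=k$. Then $\varphi$ and $\varphi'$ are supported on different arms, so $\E(\varphi-\varphi')^2\ge\E\varphi^2$. If they differ at $i\le J$, make $i$ active, taking $m=k+1$ if $i$ lies in the last block and $m=k$ otherwise. Survivors have $Z_J=y^m$ and $Z_J'=y^{m-2}$. Hence
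\[
\E(\varphi-\varphi')^2\ge\E(Z_J-Z_J')^2/4\ge(1-y^{-2})^2\lambda_2^m/4.\qedhere
\]
\end{proof}

A decomposition moves from $(0,\dots,0)$ to $(1,\dots,1)$ by changing one coordinate at a time. Exactly two orders keep $k\le1$ throughout, namely first to last and last to first. The second is the decomposition in Section 3.1 of \citet{chan}. For these two, every component has a bounded efficiency bound and can be estimated with error $O(\delta^2+N^{-1/2})$, for each $\eps$ and uniformly in $J$. An order that changes the odd coordinates first passes through a regime with $k=J$.

\subsection{Unequal allocation}

The threshold concerns the variation of the mediator likelihood ratio, and does not require a balanced design. Suppose that $\eta\le\pi_0(1)\le1-\eta$ and that, for some positive function $\ell$,
\[
\ell(X)/\Gamma\le\pi_J(1)/\pi_J(0)\le\Gamma\ell(X).
\]
Divide the odds of treatment given $X$ by $\ell(X)$, keeping the law of $X$ and the conditional laws given $(X,T)$. The resulting law $P'$ lies in $\cP_\eps$ and has the same $Q$, and its weights satisfy $U_j=U_j'\pi_0'(t_j)/\pi_0(t_j)\le U_j'/\eta$. The equality in \eqref{eq:var} gives $V_t(P)\le V_t(P')/\eta$.

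Since $\eps=1/4$ corresponds to $\Gamma^2=9$, the efficiency bounds of all regimes are uniformly bounded whenever the likelihood ratio of the mediator vector varies by at most a fixed factor less than nine within each covariate stratum. Theorem~\ref{th:bound} shows that a factor of nine does not suffice.

\section{Numerical Illustration}\label{sec:num}

The table evaluates the formulas above. The row $\Gamma$ is the growth per switch suggested by the pointwise bound on the weights. The row $\lambda_2$ is the true exponential growth rate of the largest efficiency bound.

\begin{center}
\begin{tabular}{lccccccc}
\hline
Overlap $\eps$ & 0.40 & 1/3 & 0.30 & 0.25 & 0.20 & 0.10 & 0.05\\
\hline
$\Gamma$ & 1.50 & 2 & 2.33 & 3 & 4 & 9 & 19\\
$\lambda_2$ & 1 & 1 & 1 & 1 & 1.15 & 2.31 & 4.78\\
Remainder exponent $4\eps$ & 1.60 & 1.33 & 1.20 & 1 & 0.80 & 0.40 & 0.20\\
Pilot exponent $1/(8\eps)$ & 5/16 & 3/8 & 5/12 & -- & -- & -- & --\\
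\hline
\end{tabular}
\end{center}

For example, if treatment probabilities lie between $1/3$ and $2/3$, then $\E(Z_J^2)\le4/3$ for every regime. Even so, efficiency for all regimes calls for a pilot error of $o(N^{-3/8})$ in place of $o(N^{-1/4})$.

\section{Concluding remarks}\label{sec:end}

Under a fixed overlap condition, the worst-case difficulty of a path-specific mean is determined by how often its regime switches arms. The number of mediators plays no further role. Repeated switching is harmless for the efficiency bound exactly when $\eps>1/4$, but it enlarges the remainder at every $\eps$. This supports decompositions with a single transfer of weights whenever the scientific question leaves the choice open.

The lower bounds are worst-case statements, and a particular law may be much easier. The estimator requires a coherent fitted law and known values of $\eps$ and $\delta$, and accuracy is measured by a single Hellinger radius. We have not shown that calibration weights, which avoid fitting such a law, attain these rates when $k$ grows.

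\appendix

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

We use two classical inequalities.
\begin{enumerate}
\item[(I1)] For a martingale and $m\ge2$, the $m$th moment of its maximal absolute value is at most a constant, depending on $m$, times $\E(G^{m/2})+\E(I^m)$. Here $G$ is the sum of the conditional second moments of the increments and $I$ is the largest absolute increment \citep[Theorem 21.1]{burk73}.
\item[(I2)] If $G_j$ is predictable and nondecreasing, $G_0=0$, and $\E(G_J-G_j\mid\F_j)\le\E(\zeta\mid\F_j)$ for all $j$ and some $\zeta\ge0$, then $\E(G_J^q)\le q^q\,\E(\zeta^q)$ for $q\ge1$ \citep{garsia}.
\end{enumerate}
In proving \eqref{eq:Dtail} we may assume $z\ge1$.

\medskip
\emph{The case $p\le r\le2p$.} Let $\nu$ be the first time at which $Z_j>z$, capped at $J$. Put $\bar Z=\max_{j\le\nu}Z_j\le\Gamma z$ and $m=2p+1$. Integrating Lemma~\ref{lem:tail}(a) gives
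\[
\E(\bar Z^m)\le C\lambda_r^kz^{m-r}.
\]
Let $v_i^2=\E_Q(d_i^2\mid\F_{i-1})$ and $G_j=\sum_{1\le i\le j\wedge\nu}Z_{i-1}^2v_i^2$. On $\{j<\nu\}$, a change of measure and \eqref{eq:abel} give
\[
\E(G_J-G_j\mid\F_j)=Z_j\E_Q\Big(\sum_{j<i\le\nu}Z_{i-1}d_i^2\,\Big|\,\F_j\Big)
\le Z_j\E_Q(\bar Z\mid\F_j)\le\E(\bar Z^2\mid\F_j).
\]
By (I2), $\E(G_J^{m/2})\le C\E(\bar Z^m)$.

The martingale $\varphi_{j\wedge\nu}$ has increments bounded by $\bar Z/\eps$, and their conditional second moments sum to at most $1+G_J/\eps^2$. By (I1), $\E\max_{j\le\nu}|\varphi_j|^m\le C\E(\bar Z^m)$. Since $\varphi_j=\varphi_j^a$ on $\{T=a\}$ and $\pi_J(a)\ge\eps$, the same bound holds for $\varphi_j^a$. Markov's inequality, together with Lemma~\ref{lem:tail}(a) for the event $\{\max_jZ_j>z\}$, gives $P(D^*>z)\le C\lambda_r^kz^{-r}$.

\medskip
\emph{The case $r>2p$.} The sum defining $\varphi_j^a$ telescopes within blocks, and $U^{(0)}\ge1$. Hence
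\[
D^*\le2\sum_{b=0}^kU^{(b)}\le\frac2\eps\sum_{b=0}^kZ_{i_b}.
\]
Put $z_b=z\lambda_r^{-(k-b)/(2r)}$. The regime $(t_1,\dots,t_{i_b+1})$ has $b$ switches, so Lemma~\ref{lem:tail}(a) gives
\[
P(Z_{i_b}>C_0z_b)\le C\lambda_r^bz_b^{-r}=C\lambda_r^kz^{-r}\lambda_r^{-(k-b)/2}.
\]
Because $\lambda_r^{1/r}\ge\lambda_{2p}^{1/(2p)}>1$, we have $\sum_bz_b\le Cz$ and $\sum_b\lambda_r^{-(k-b)/2}\le C$, uniformly in $r$. A union bound completes the proof of \eqref{eq:Dtail}.

\medskip
Taking $r=p>1$ shows that $\E\max_{j\le n}|\varphi_j|\le C$ for every law in $\cP_\eps$ and every regime. Conditionally on $\F_i$, the differences $(\varphi_j-\varphi_i)/Z_i$, $j>i$, are the partial sums for the law $P(\cdot\mid\F_i)\in\cP_\eps$ and the regime $(t_{i+1},\dots,t_n)$. The left side of \eqref{eq:after} is therefore at most $C\E(Z_\sigma;\sigma\le J)=C\,Q(\sigma\le J)$. \qed

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

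We begin with two facts about a positive martingale $L_j$ with $L_{-1}=1$, in any filtration, and a bounded stopping time $\sigma$ for that filtration. Write $\E_j$ for conditional expectation at time $j$. Telescoping $2-2\E\sqrt{L_\sigma}$ gives
\begin{equation}\label{eq:hell}
\E(\sqrt{L_\sigma}-1)^2=\E\sum_{0\le j\le\sigma}\sqrt{L_{j-1}}\ \E_{j-1}\big(\sqrt{L_j/L_{j-1}}-1\big)^2.
\end{equation}
Next, with $F=\sqrt{L_\sigma}-1$, we have $L_{j\wedge\sigma}-1=2\E_jF+\E_jF^2$. Apply Doob's $L^2$ inequality to the first term. For the second, Doob's weak inequality gives $\E(1\wedge\max_j\E_jF^2)^2\le2\E F^2$. Hence
\begin{equation}\label{eq:maximal}
\E\Big(1\wedge\max_{j\le\sigma}|L_j-1|^2\Big)\le36\,\E(\sqrt{L_\sigma}-1)^2.
\end{equation}

Let $\Lambda_j=d\hQ/dQ$ on $\F_j$, and for $j\ge1$ put
\[
\xi_j=\Lambda_j/\Lambda_{j-1},\qquad h_j^2=\E_Q\{(\sqrt{\xi_j}-1)^2\mid\F_{j-1}\}.
\]
Let $S_j=d\hP/dP$ on $\sigma(T)\vee\F_j$, and for $j\le J$ let $S_j^a$ be its value at $T=a$. On $\{T=t_j\}$ we have $S_j/S_{j-1}=\xi_j$. By \eqref{eq:balance} and the definition of $Z_j$,
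\begin{equation}\label{eq:ratios}
\frac{\hat U_j}{U_j}=\frac{\Lambda_{j-1}}{S_{j-1}^{t_j}},\qquad\frac{Z_j}{\hat Z_j}=\frac{\E_P(S_j\mid\F_j)}{\Lambda_j}.
\end{equation}
For $j\le J$ define
\[
\Delta_j=1\wedge\max_{0\le i\le j}\max\big(|\Lambda_i-1|,|S_i^0-1|,|S_i^1-1|\big).
\]
Let $\sigma$ be the smaller of $\kappa$ and the first $j\le J$, if any, with $\Delta_j>1/2$. Put $\Delta=\Delta_{\sigma\wedge J}$. For $j<\sigma$, \eqref{eq:ratios} gives $Z_j\le3\hat Z_j\le C\tau$. Since $P\in\cP_{\eps/2}$, it follows that $Z_j\le C\tau$ for all $j\le\sigma\wedge J$.

\medskip
\emph{Step 1: $Q$ and $\hQ$ are close up to time $\sigma$.} Apply \eqref{eq:hell} to $S$ under $P$, keeping only the terms with $1\le j\le\sigma$ and $T=t_j$. On $\{j\le\sigma\}\in\F_{j-1}$ we have $S_{j-1}\ge1/2$, and $\pi_{j-1}(t_j)\ge\eps/2$. Therefore $\E_P\sum_{1\le j\le\sigma}h_j^2\le C\delta^2$, and
\begin{equation}\label{eq:hsum}
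\E_Q\sum_{1\le j\le\sigma}h_j^2=\E_P\sum_{1\le j\le\sigma}Z_{j-1}h_j^2\le C\tau\delta^2.
\end{equation}
Now apply \eqref{eq:hell} to $\Lambda$ under $Q$. The term $j=0$ is the squared Hellinger distance between the two laws of $X$, which is at most $4\delta^2$. Thus
\begin{equation}\label{eq:QQ}
\E_Q(\sqrt{\Lambda_\sigma}-1)^2\le C\tau\delta^2.
\end{equation}
The left side is the squared Hellinger distance between $Q$ and $\hQ$ on $\F_\sigma$.

\medskip
\emph{Step 2: early stopping is rare.} For $g_a=1\wedge\max_{j\le\sigma\wedge J}|S_j^a-1|^2$, overlap and \eqref{eq:maximal} give
\[
\E_Qg_a=\E_P(Z_{\sigma\wedge J}\,g_a)\le C\tau\,\E_P(g_a;T=a)\le C\tau\delta^2.
\]
The contribution of $\Lambda$ to $\Delta$ is controlled by \eqref{eq:maximal} and \eqref{eq:QQ}. So $\E_Q\Delta^2\le C\tau\delta^2$, and \eqref{eq:transfer} on $\F_\sigma$ gives the same bound under $\hQ$. Furthermore,
\[
\hQ(\sigma\le J)\le4\E_{\hQ}\Delta^2+\hQ(\kappa\le J).
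\]
Using \eqref{eq:stopprob}, and then \eqref{eq:transfer} on $\F_\sigma$ once more, we obtain
\begin{equation}\label{eq:rare}
\E_{\hQ}\Delta^2+\hQ(\sigma\le J)+Q(\sigma\le J)\le C\tau\delta^2.
\end{equation}

\medskip
\emph{Step 3: the bias up to time $\sigma$.} Put $b_j=\E_Q(\hat d_j\mid\F_{j-1})$. By \eqref{eq:balance},
\begin{equation}\label{eq:expand}
\E_P\hat\varphi_\sigma=\E_Q\sum_{0\le j\le\sigma}\frac{\hat U_j}{U_j}\hat d_j
=\E_Q\hat\mu_\sigma-\theta_t(\hP)+\E_Q\sum_{1\le j\le\sigma}\Big(\frac{\hat U_j}{U_j}-1\Big)b_j.
\end{equation}
Since $\hat\mu_n=Y$, we have $|\E_Q\hat\mu_\sigma-\theta_t(P)|\le Q(\sigma\le J)$. By \eqref{eq:ratios}, $|\hat U_j/U_j-1|\le4\Delta_{j-1}$ for $j\le\sigma$.

The variable $\hat d_j$ has conditional mean zero under $\hQ$, so $b_j=\E_Q\{(1-\xi_j)\hat d_j\mid\F_{j-1}\}$. From $|1-\xi|\le(1-\sqrt\xi)^2+2|1-\sqrt\xi|\sqrt\xi$ and $|\hat d_j|\le1$, we get
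\[
|b_j|\le h_j^2+2h_j\hat v_j,\qquad\hat v_j^2=\E_{\hQ}(\hat d_j^2\mid\F_{j-1}).
\]
Because $\Lambda_{j-1}\ge1/2$ on $\{j\le\sigma\}$, inequality \eqref{eq:abel} under $\hQ$ gives
\[
\E_Q\sum_{1\le j\le\sigma}\Delta_{j-1}^2\hat v_j^2\le2\E_{\hQ}\sum_{1\le j\le\sigma}\Delta_{j-1}^2\hat d_j^2\le2\E_{\hQ}\Delta^2.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:hsum} and \eqref{eq:rare}, the last term of \eqref{eq:expand} is at most $C\tau\delta^2$ in absolute value. Hence
\[
|\theta_t(P)-\theta_t(\hP)-\E_P\hat\varphi_\sigma|\le C\tau\delta^2.
\]

\medskip
\emph{Step 4: the terms after time $\sigma$.} The variable $|\psi-\hat\varphi_\sigma|$ is at most $C\tau$ and vanishes when $\sigma=n$. By \eqref{eq:transfer}, \eqref{eq:after} applied to $\hP$, and \eqref{eq:rare},
\[
\E_P|\psi-\hat\varphi_\sigma|\le2\E_{\hP}|\psi-\hat\varphi_\sigma|+C\tau\delta^2\le C\hQ(\sigma\le J)+C\tau\delta^2\le C\tau\delta^2.
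\]
Together with Step 3, this proves the lemma. \qed

\end{document}
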